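# CONDENSATION AND THE OPTIMAL SCALING OF MALA FOR NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Breyer, Piccioni and Scarlatti showed that the Metropolis-adjusted Langevin algorithm (MALA) explores a mean field regression posterior with $N$ weights in order $N^{1/3}$ steps, if the regression function $H$ is bounded. We show that smoothness and moment conditions cannot replace boundedness, even with one observation, scalar weights and a stationary start. Take a standard Gaussian prior and an observation above its prior mean. If $H$ is smooth, vanishes near $-\infty$ and equals $x^p$ near $+\infty$, with $p>2$, the diffusion limit appears on the time scale $N^{\max(1/3,\,1-2/p)}$. For $p>3$ no step size improves this order, and the optimal acceptance rate is $0.476$ instead of $0.574$. For $H(x)=e^x$ the time scale is $N$, and if the observation is large, random walk Metropolis is faster than the best MALA. With other priors, every exponent above one occurs along a subsequence of dimensions, although all derivatives grow at most polynomially.

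**1. Introduction.** Let a scalar response depend on $N$ real weights through

$$y=\frac1N\sum_{i=1}^NH(x_i)+\frac{\zeta}{\sqrt N},$$

where, here and below, $\zeta$ is a standard Gaussian variable. If the weights are a priori independent with law $\mu(dx)=e^{-V(x)}dx$, their posterior is

$$\pi_N(dx)=C_N^{-1}e^{-N\theta(x)^2/2}\mu^{\otimes N}(dx),\qquad \theta(x)=y-\frac1N\sum_{i=1}^NH(x_i).\tag{1}$$

We use the same letter for a measure and its density. From a state $x$, the MALA proposes

$$Y=x+\sigma W+\frac{\sigma^2}{2}\nabla\log\pi_N(x),\tag{2}$$

with $W$ standard Gaussian in $\mathbb R^N$. If $q_N$ is the proposal density, the move is accepted with probability $1\wedge e^{G(x,Y)}$, where

$$G(x,z)=\log\frac{\pi_N(z)q_N(z,x)}{\pi_N(x)q_N(x,z)}.$$

Dropping the gradient from (2) gives the random walk Metropolis algorithm (RWM). We write $X_j=(X_j^1,\dots,X_j^N)$ for either chain, and always take $X_0\sim\pi_N$.

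For product targets, Roberts and Rosenthal [17] proved a diffusion limit for the MALA with $\sigma^2\propto N^{-1/3}$. Its speed is largest at acceptance rate $0.574$. Breyer, Piccioni and Scarlatti [6] obtained the same conclusions for (1), assuming that $H$ and all derivatives of $H$ and $V$ are bounded. The growth conditions in [17] are only polynomial, so one might expect the boundedness of $H$ to be a technical restriction. We show that without it there is no universal exponent.

The obstruction is condensation. Suppose that $H$ has a heavy right tail under $\mu$ and that

$$\delta:=y-\mu(H)>0.$$

The posterior then explains the excess $\delta$ by one weight, the *condensate*, which lies near the point $x_*$ where $H(x_*)=N\delta$. Propagation of chaos still holds, since a fixed set of weights rarely contains the condensate. But the curvature in its direction is about $H'(x_*)^2/N$, and this restricts the step size of all the weights.

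We make three assumptions.

**(H1)** $V$ and $H$ are smooth. Either (a) they and each of their derivatives grow at most polynomially, and $\mu$ has moments of all orders, or (b) $\mu$ is standard Gaussian and $H(x)=e^x$.

**(H2)** $H$ is bounded above on $(-\infty,0]$, $H'(x)>0$ for large $x$, and $H(x)\to\infty$ as $x\to\infty$. Thus the prior law of $H$ has a density $e^{-L(t)}$ for large $t$, where $L\circ H=V+\log H'$. For some $\alpha\in(0,1)$ and all large $t$,

$$0<tL'(t)\le\alpha L(t),\qquad -CL(t)\le t^2L''(t)\le0.$$

**(H3)** $\delta>0$, and $N$ runs through an infinite set of integers along which

$$|H''|\le CH'^2/N,\quad |H'''|\le CH'^3/N^2\quad\text{on }\{N\delta/2\le H\le2N\delta\},$$

and $H'(x_*)^2/N\sim\lambda N^\gamma$ for some $\lambda>0$ and $\gamma\in\mathbb R$.

Let $Z^1,Z^2,\dots$ be independent solutions of

$$dZ_t=-\tfrac12V'(Z_t)\,dt+dB_t,\qquad Z_0\sim\mu.\tag{3}$$

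With $X\sim\mu$ independent of $\zeta$, put

$$\tau^2=\tfrac1{144}\mathbb E\big(V'''(X)\zeta^3-3V'(X)V''(X)\zeta\big)^2.\tag{4}$$

This is positive, because $V'$ cannot be constant.

THEOREM 1 (Weak convergence of the MALA). *Assume* (H1)–(H3). *Let $\bar\gamma=\max(\gamma,1/3)$ and $\sigma^2N^{\bar\gamma}\to\ell^2\in(0,\infty)$. Then the acceptance probability of the stationary MALA converges to*

$$a(\ell)=2\,\mathbb E\,\Phi\Big(-\frac{\ell^3}{2}\sqrt{\tau^2\mathbb 1_{\{\gamma\le1/3\}}+\frac{\lambda^3\zeta^2}{16}\mathbb 1_{\{\gamma\ge1/3\}}}\Big).\tag{5}$$

*Moreover, with $v(\ell)=\ell^2a(\ell)$, for every $k$ and $T$,*

$$\big(X^1_{[tN^{\bar\gamma}]},\dots,X^k_{[tN^{\bar\gamma}]}\big)\Longrightarrow\big(Z^1_{v(\ell)t},\dots,Z^k_{v(\ell)t}\big)\quad\text{in }D[0,T].\tag{6}$$

A limit of this kind leaves open whether larger steps, rarely accepted, could do better. The next result excludes this.

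THEOREM 2 (Lower bound for every step size). *Assume* (H1)–(H3) *with $\gamma\ge1/3$. Let $g$ be a bounded Lipschitz function of the first $k$ components. There are a constant $C$ and a sequence $\varrho_N$, which is $o(N^{-t})$ for every $t$, such that for all large $N$, all $\sigma>0$ and all $j$, the stationary MALA satisfies*

$$\mathbb E\big(g(X_j)-g(X_0)\big)^2\le Cj\big(N^{-\gamma}\min(\ell^2,\ell^{-1})+\varrho_N\big),\qquad \ell=\sigma N^{\gamma/2}.\tag{7}$$

Thus, however $\sigma$ is chosen, the average of $g$ over $o(N^\gamma)$ iterations equals $g(X_0)+o(1)$ in $L^2$. If $\ell$ tends to $0$ or $\infty$, the same is true of $O(N^\gamma)$ iterations. So $\max_\ell v(\ell)$ is the best speed over all sequences of step sizes.

The following examples satisfy (H1)–(H3), as we check in Appendix B.

**(E1)** $\mu$ is standard Gaussian, $H$ is smooth, vanishes near $-\infty$ and equals $x^p$ near $+\infty$, with $p>2$, and $\delta>0$. For odd integers $p\ge3$ one may also take $H(x)=x^p$. Then $\gamma=1-2/p$ and $\lambda=p^2\delta^{2-2/p}$. The same holds if $V$ is smooth and $V(x)-|x|$ is constant for large $|x|$, a prior allowed in [6].

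**(E2)** $\mu$ is standard Gaussian, $H(x)=e^x$ and $y>\sqrt e$. Then $\gamma=1$ and $\lambda=\delta^2$.

**(E3)** For each $\gamma\ge1$ there are $V$ and an increasing $H$ satisfying (H1)(a), with $x^3\le H(x)\le Cx^3$ for $x\ge0$, which give the exponent $\gamma$ for $y=1$ along $N=10^{6n}$.

Hence every exponent in $[1/3,\infty)$ occurs under polynomial growth conditions. Within (E1), the exponent $1/3$ survives exactly up to cubic growth.

The tuning rule changes as well (Lemma 11). For $\gamma<1/3$ the best acceptance rate in (6) is still $0.574$. For $\gamma>1/3$ it is the root in $(0,1)$ of

$$\sin(\pi a)=\tfrac23\pi a,\qquad a\approx0.476,\tag{8}$$

whatever $V$, $H$ and $y$ are, and the best speed is about $2.002/\lambda$. For the Gaussian prior and $H(x)=x^3$, every rate strictly between these two is optimal for some $y>0$.

Condensation can also reverse the usual ranking of the two algorithms.

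THEOREM 3 (Weak convergence of the RWM). *Assume* (H1)–(H3). *Theorem 1 holds for the stationary RWM, with $\bar\gamma=\max(\gamma,1)$ and with* (5) *replaced by*

$$a(\ell)=2\,\mathbb E\,\Phi\Big(-\frac{\ell}{2}\sqrt{\mu(V'^2)\mathbb 1_{\{\gamma\le1\}}+\lambda\zeta^2\mathbb 1_{\{\gamma\ge1\}}}\Big).\tag{9}$$

In (E2) both limits appear on the time scale $N$. Restricting (9) to $|\zeta|\le1/\delta$ shows that the RWM with $\ell=1$ has speed at least $c/\delta$ for $\delta\ge1$. The best MALA has speed about $2.002/\delta^2$. When $\gamma>1$, the RWM speed tends to infinity with $\ell$, so it beats the best MALA by any prescribed factor.

The slowdown depends on the observation.

PROPOSITION 4 (No condensation). *Assume* (H1), *that $H$ is bounded below, and that $y\le\mu(H)$. There is $\theta_*\le0$ such that the probability measure $\mu_*\propto e^{\theta_*H}\mu$ satisfies $\theta_*=y-\mu_*(H)$. Theorem 1 then holds with $\bar\gamma=1/3$ and $a(\ell)=2\Phi(-\ell^3\tau/2)$, where $\mu_*$ and $-\log\mu_*$ replace $\mu$ and $V$ in* (3) *and* (4).

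For a sum of exponentials with a standard Gaussian prior, the time scale therefore jumps from $N^{1/3}$ to $N$ as $y$ crosses $\sqrt e$.

Other extensions of [17] treat changes of measure from product laws [3, 14], or independent components none of which dominates [9]. Different exponents are known for rough marginals [18], and worst-case lower bounds have been proved with targets designed for each dimension [8, 12]. Here $V$, $H$ and $y$ are fixed, the target is smooth and exchangeable, and the small scale is created by the posterior itself.

Several ingredients have precedents. Bédard [2] found that a few narrow components of a product target change the optimal acceptance rate of the RWM. Beskos, Roberts, Thiery and Pillai [4] averaged over a fast variable for the RWM on a ridge, and found that large steps pay in codimension one. The acceptance rate for a single Gaussian component is computed in [7]. Optimizing the motion of that component itself gives the different rate $0.70$ [15]. Condensation is an instance of the single big jump principle [1, 13], and has been reported for Bayesian neural networks in another scaling [19].

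Our lower bound concerns the algorithm (2). It does not cover samplers that locate the condensate and give it a separate step size.

**2. A limit theorem for the log-acceptance ratio.** We call a sequence *negligible* if it is $o(N^{-t})$ for every $t$, and an event negligible if its probability is. Borrowing a notation from [10], we write $R\prec b_N$, or $R=O_\prec(b_N)$, if $\{|R|>N^tb_N\}$ is negligible for every $t>0$. This also applies to deterministic $R$, and such bounds are uniform in the component index. By Hoeffding's inequality, a sum of $N$ independent centered variables bounded by $b_N$ is $O_\prec(\sqrt Nb_N)$.

Increasing $\alpha$ if necessary, we assume $\alpha\ge5/6$ and set

$$\epsilon_N=N^{\alpha-1}\ge N^{-1/6}.$$

By (H2), $L(t)\le Ct^\alpha$ for large $t$. Choose $r=r_N\to\infty$ such that

$$\mu(|x|>r-1)\ \text{is negligible},\qquad \sup_{|x|\le r+1}\big(|x|+|V^{(j)}(x)|+|H^{(j)}(x)|\big)\prec1\quad(j\ge0).\tag{10}$$

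In case (a) of (H1), take $r=N^{c_N}$ with $c_N\to0$ slowly enough. In case (b), take $r=(\log N)^{3/4}$.

Write $x^\circ=(x_1,\dots,x_{N-1})$, and let $\varphi$ be the standard Gaussian density. The next two statements are proved in Appendix A. Unless stated otherwise, (H1)–(H3) are assumed from now on, and $N$ is large.

PROPOSITION 5 (Condensation). *There are numbers $t_N\sim N\delta$ and permutation invariant sets $F^\circ\subset[-r,r]^{N-1}$ with the following properties. Put*

$$\theta_N=L'(t_N)=O(\epsilon_N),\qquad \psi=\theta_NH-V,\qquad \xi(x)=\sqrt N(\theta_N-\theta(x)).$$

*Let $\nu$ be the probability density proportional to $e^\psi$ on $[-r,r]$, and let $F=\{x:x^\circ\in F^\circ,\ |\xi(x)|\le\log N\}$.*

(i) *Uniformly on $F$,*

$$H(x_N)-t_N\prec\sqrt N,\qquad \sum_{i<N}(H''+\psi'H')(x_i)\prec\sqrt N,$$

$$\sum_{i<N}\big(x_i^2+V'(x_i)^2+H'(x_i)^2\big)\le CN.$$

(ii) *We have $\nu^{\otimes(N-1)}(F^\circ)\to1$ and, uniformly on $F$,*

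$$N\pi_N(x)=(1+o(1))\,\nu^{\otimes(N-1)}(x^\circ)\,\varphi(\xi(x))\,\partial_N\xi(x).$$

(iii) *The $N$ copies of $F$ obtained by exchanging the last component with the $i$th are disjoint. The complement of their union $F_N$ is negligible under $\pi_N$.*

Given $F$, the pair $(x^\circ,\xi)$ is therefore close in total variation to $\nu^{\otimes(N-1)}\otimes\varphi$. Also, $\nu/\mu\to1$ uniformly on $[-r,r]$ by (10). We call $x^\circ$ the *bulk*.

LEMMA 6. *Let $H(\bar x)=t_N$ and $\kappa=H'(\bar x)^2/N$. Then $\kappa\sim\lambda N^\gamma$, and $x_N-\bar x\prec\kappa^{-1/2}$ uniformly on $F$. Whenever $u-\bar x\prec\kappa^{-1/2}$,*

$$H'(u)=\sqrt{N\kappa}\,(1+O_\prec(\epsilon_N)),\quad H''(u)\prec\kappa,\quad \psi'(u)\prec\epsilon_N\sqrt\kappa,\quad \psi''(u)\prec\epsilon_N\kappa.$$

Expanding the square in (1) shows that $\Psi=\log\pi_N$ satisfies

$$\Psi(x)=\sum_i\psi(x_i)-\frac{\xi(x)^2}{2}+\text{const},\qquad \partial_i\Psi(x)=\psi'(x_i)-\frac{\xi(x)H'(x_i)}{\sqrt N}.\tag{11}$$

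Let $h=\sigma^2$ be as in Theorem 1 or 3, and put $s=\lim h\kappa$. Writing $\xi=\xi(x)$, define

$$\begin{aligned}
\text{MALA:}\quad& b=\lim Nh^3\tau^2,&&\hat\xi=(1-\tfrac s2)\xi+\sqrt s\,W_N,&&Q=\tfrac s8(\xi^2-\hat\xi^2);\\
\text{RWM:}\quad& b=\lim Nh\,\mu(V'^2),&&\hat\xi=\xi+\sqrt s\,W_N,&&Q=\tfrac12(\xi^2-\hat\xi^2).
\end{aligned}\tag{12}$$

The limits are finite and $b+s>0$. For $s>0$, $\hat\xi$ and $Q$ are the proposal and the log-acceptance ratio of the same algorithm with target $\varphi$ and proposal variance $s$.

PROPOSITION 7 (Limit of the acceptance ratio). *Let $x\sim\pi_N(\cdot\,|F)$. For either algorithm, $Y_i-x_i\prec\sigma$ for all $i$, $\xi(Y)\prec1$, and*

$$\xi(Y)=\hat\xi+o_P(1),\qquad G(x,Y)=S_N+Q+o_P(1).\tag{13}$$

*Here $S_N$ is a function of $(x^\circ,W^\circ)$. Its conditional law given $x$ converges weakly, in probability, to $\mathcal N(-b/2,b)$.*

PROOF. We condition on $|W_i|\le\log N$ for all $i$. This preserves independence and symmetry, and changes probabilities and moments negligibly. Write $\Delta_i=Y_i-x_i$ and $\tilde\xi=\xi(Y)$. We first treat the MALA, for which $h=O(N^{-1/3})$.

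*Step 1: the proposal.* Put $\phi=\theta(x)H-V=\psi-\xi H/\sqrt N$, so that $\Delta_i=\sigma W_i+\frac h2\phi'(x_i)$. For $i<N$ we have $\Delta_i\prec\sigma$, so (10) applies between $x_i$ and $Y_i$. Define

$$D_i=\tfrac12\big[\Delta_iH'(Y_i)-H(Y_i)+H(x_i)\big]+\tfrac h4\phi'(Y_i)H'(Y_i).$$

Then $H(Y_i)-H(x_i)\prec\sigma$ and $D_i\prec h$. In their Taylor expansions, the odd powers of $\sigma$ have coefficients that are odd in $W_i$. Hence

$$\begin{aligned}
\mathbb E[H(Y_i)-H(x_i)\,|\,x]&=\tfrac h2(H''+\phi'H')(x_i)+O_\prec(h^2),\\
\mathbb E[D_i\,|\,x]&=\tfrac h4(H''+\phi'H')(x_i)+O_\prec(h^2).
\end{aligned}$$

On the bulk, $\phi'-\psi'\prec N^{-1/2}$. Proposition 5(i) and Hoeffding's inequality now give

$$\frac1{\sqrt N}\sum_{i<N}(H(Y_i)-H(x_i))\prec\sigma+\sqrt Nh^2\prec\epsilon_N,\qquad \frac1{\sqrt N}\sum_{i<N}D_i\prec\epsilon_N.\tag{14}$$

For the condensate, (11) and Lemma 6 give $\partial_N\Psi(x)=-\sqrt\kappa(\xi+O_\prec(\epsilon_N))$. Since $h\kappa$ is bounded, $\Delta_N\prec\sigma=O(\kappa^{-1/2})$. So Lemma 6 applies between $x_N$ and $Y_N$, and

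$$\frac{H(Y_N)-H(x_N)}{\sqrt N}=\sqrt\kappa\,\Delta_N+O_\prec(\epsilon_N)=\sqrt{h\kappa}\,W_N-\frac{h\kappa}{2}\xi+O_\prec(\epsilon_N).\tag{15}$$

Together with (14) and the tightness of $\xi$, this proves the assertions about $\tilde\xi$.

*Step 2: splitting $G$.* Put $g_i=\partial_i\Psi(x)$ and $\tilde g_i=\partial_i\Psi(Y)$. The form of $q_N$ gives

$$G=\Psi(Y)-\Psi(x)-\tfrac12\sum_i\Delta_i(g_i+\tilde g_i)-\tfrac h8\sum_i(\tilde g_i^2-g_i^2).\tag{16}$$

By (11), $G=\sum_iG_i$, where

$$G_i=\big[\psi(Y_i)-\psi(x_i)\big]-\frac{\xi+\tilde\xi}{2\sqrt N}\big[H(Y_i)-H(x_i)\big]-\frac{\Delta_i}2(g_i+\tilde g_i)-\frac h8(\tilde g_i^2-g_i^2).$$

Take $i=N$. By Lemma 6, the first term is $O_\prec(\epsilon_N)$ and $\tilde g_N=-\sqrt\kappa(\tilde\xi+O_\prec(\epsilon_N))$. By (15), the second and third terms cancel up to $O_\prec(\epsilon_N)$. The fourth term then gives $G_N=Q+o_P(1)$.

For $i<N$, let $\Gamma_i(\vartheta)$ be the log-acceptance ratio of the one-dimensional MALA with target proportional to $e^{\vartheta H-V}$, state $x_i$ and noise $W_i$. Put $\beta=(\tilde\xi-\xi)/\sqrt N\prec N^{-1/2}$. Substituting $\tilde g_i=\phi'(Y_i)-\beta H'(Y_i)$ gives the identity

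$$G_i=\Gamma_i(\theta(x))+\beta D_i-\tfrac h8\beta^2H'(Y_i)^2.$$

By (10) and (14), the last two terms sum to $O_\prec(\epsilon_N)$.

Taylor's formula gives $\Gamma_i(\vartheta)=\sigma^3c_i(\vartheta)+\sigma^4\rho_i(\vartheta)$, where

$$c_i(\vartheta)=-\tfrac1{12}\big(f'''(x_i)W_i^3+3f'(x_i)f''(x_i)W_i\big),\qquad f=\vartheta H-V.$$

By (10), $c_i$, $\rho_i$ and their $\vartheta$-derivatives are $O_\prec(1)$, uniformly for bounded $\vartheta$. The $c_i$ are centered given $x$, and $\theta(x)-\theta_N\prec N^{-1/2}$. Therefore

$$\sum_{i<N}\big(\Gamma_i(\theta(x))-\Gamma_i(\theta_N)\big)\prec\sigma^3+\sqrt Nh^2\prec\epsilon_N.$$

This proves (13) with $S_N=\sum_{i<N}\Gamma_i$, where $\Gamma_i=\Gamma_i(\theta_N)$.

*Step 3: the law of $S_N$.* By Proposition 5(ii), we may take the $x_i$ independent with law $\nu$. The summands are uniformly $O_\prec(\sigma^3)$. By dominated convergence, $\mathbb Ec_1(\theta_N)^2\to\tau^2$. So $N\mathbb E\Gamma_1^2\to b$, and by Hoeffding's inequality the conditional variance of $S_N$ tends to $b$ in probability. Since $\mathbb E[\Gamma_i|x_i]\prec h^2$, the conditional mean is $(N-1)\mathbb E\Gamma_1+O_\prec(\sqrt Nh^2)$.

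We compute $\mathbb E\Gamma_1$ by the symmetry argument of [5, 18]. The event

$$E=\{|x_1|\le r,\ |Y_1|\le r,\ |Y_1-x_1|\le\tfrac12\sigma\log N\},$$

where $Y_1$ now denotes the proposal defining $\Gamma_1$, is symmetric in $(x_1,Y_1)$. It implies $|W_1|\le\log N$ and has negligible complement. Exchanging $x_1$ and $Y_1$ gives $\mathbb E[e^{\Gamma_1};E]=\mathbb P(E)$. Expanding the exponential,

$$\mathbb E\Gamma_1=-\tfrac12\mathbb E\Gamma_1^2+O_\prec(\sigma^9).$$

The conditional mean thus tends to $-b/2$. Lindeberg's theorem completes the proof for the MALA.

*Step 4: the RWM.* Now $\Delta_i=\sigma W_i$ and $h=O(1/N)$. The bulk contributes $O_\prec(\sigma+\sqrt Nh)$ to $\tilde\xi-\xi$. By Lemma 6 the condensate contributes $\sqrt{h\kappa}\,W_N+O_\prec(\epsilon_N)$, and $\psi(Y_N)-\psi(x_N)\prec\epsilon_N$. Since $G=\Psi(Y)-\Psi(x)$, we get (13) with

$$S_N=\sigma\sum_{i<N}\psi'(x_i)W_i+\frac h2\sum_{i<N}\psi''(x_i)W_i^2.$$

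The first term is conditionally Gaussian with variance tending to $b$. The second tends to $-b/2$, because $\mu(V'')=\mu(V'^2)$. □

**3. Proof of Theorems 1 and 3.** When $s>0$, the acceptance probability at $x$ does not concentrate, since it depends on $\xi(x)$. We must average over this variable.

Let $\xi\sim\varphi$, $W_N\sim\varphi$ and $S\sim\mathcal N(-b/2,b)$ be independent, and put $G_\infty=S+Q$. For the MALA, $Q$ is a quadratic form in $(\xi,W_N)$ with trace $-s^3/32$ and determinant $-s^3/64$. After an orthogonal change of variables it becomes

$$Q=u\zeta\zeta'-u^2\zeta^2/2,\qquad u=s^{3/2}/4,$$

with $\zeta,\zeta'$ independent standard Gaussians. For the RWM, $Q$ already has this form with $u=\sqrt s$. Given $\zeta$, the variable $G_\infty$ is therefore Gaussian with variance $b+u^2\zeta^2$ and mean equal to minus half its variance. It follows that

$$a:=\mathbb E[1\wedge e^{G_\infty}]=2\,\mathbb E[e^{G_\infty};G_\infty<0]=2\,\mathbb E\,\Phi\big(-\tfrac12\sqrt{b+u^2\zeta^2}\big).\tag{17}$$

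This is (5) for the MALA and (9) for the RWM.

LEMMA 8. *Let $f:\mathbb R\to\mathbb R$ be bounded, and continuous except possibly at $0$. Put $f_N(x)=\mathbb E[f(G(x,Y))\,|\,x]$. Then $\pi_N(f_N)\to\mathbb Ef(G_\infty)$ and, in probability, uniformly for bounded $t$,*

$$\int_0^tf_N(X_{[u/h]})\,du\to t\,\mathbb Ef(G_\infty).$$

PROOF. Since $b+s>0$, the law of $G_\infty$ given $\xi$ has no atoms. So $\bar f(\xi)=\mathbb E[f(G_\infty)|\xi]$ is continuous. By Proposition 7, Proposition 5(iii) and symmetry, $f_N-\bar f\circ\xi\to0$ in $L^1(\pi_N)$. This gives the first assertion. If $s=0$, then $\bar f$ is constant and the second assertion follows by stationarity.

Let $s>0$. Let $P$ be the kernel on $\mathbb R$ that accepts the move from $\xi$ to $\hat\xi$ with probability $m(Q)$, where $m(u)=\mathbb E[1\wedge e^{S+u}]$. Since $m(u)=e^um(-u)$, this kernel is reversible for $\varphi$. It is ergodic, because its absolutely continuous part has a positive density. It also preserves bounded continuous functions.

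Let $P_N$ be the kernel of the algorithm. For bounded continuous $g$, Proposition 7 gives $P_N(g\circ\xi)-(Pg)\circ\xi\to0$ in $L^1(\pi_N)$. As $P_N$ is a contraction, the same holds for $P_N^j$ and $P^j$ by induction. So each autocovariance of $f_N(X_j)$ converges to the corresponding autocovariance of $\bar f$ under $P$. The mean ergodic theorem yields

$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb E\Big|\frac1K\sum_{j<K}f_N(X_j)-\mathbb Ef(G_\infty)\Big|=0.$$

Cutting time into blocks of $K$ steps and using stationarity proves the convergence for fixed $t$. It is uniform because $f$ is bounded. □

Put $a_N(x)=\mathbb E[1\wedge e^G|x]$. Let $\tilde a_N=a_N$ for the MALA, and $\tilde a_N(x)=2\mathbb E[e^G;G<0\,|\,x]$ for the RWM. By (17) and Lemma 8, the time averages of both functions tend to $a$.

LEMMA 9. *Let $X_0=x\sim\pi_N(\cdot\,|F)$ and $J^i=X_1^i-X_0^i$. For $i,l\le k$, we have $\mathbb E|J^i|^3=O(\sigma^3)$ and, in $L^1$,*

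$$h^{-1}\mathbb E[J^i|x]+\tfrac12V'(x_i)\tilde a_N(x)\to0,\qquad h^{-1}\mathbb E[J^iJ^l|x]-\mathbb 1_{\{i=l\}}a_N(x)\to0.$$

PROOF. The third moment bound follows from (2) and (10). Let $Y^0$ be the proposal with $W_1,\dots,W_k$ replaced by zero. Put $G^0=G(x,Y^0)$, $A=1\wedge e^G$ and $A^0=1\wedge e^{G^0}$. Given $x$, the variable $G^0$ is independent of $W_1,\dots,W_k$.

By Proposition 7 and Lemma 6, uniformly for $z$ on the segment from $Y^0$ to $Y$, and also for $z=x$,

$$z_j-x_j\prec\sigma,\qquad \partial_j\Psi(z)=-V'(x_j)+O_\prec(\epsilon_N)\quad(j<N),\qquad \partial_N\Psi(z)\prec\sqrt\kappa.\tag{18}$$

For the MALA, differentiating (16) gives

$$\partial_{z_i}G(x,z)=\tfrac12\big(\partial_i\Psi(z)-\partial_i\Psi(x)\big)-\tfrac12\sum_j\big[z_j-x_j+\tfrac h2\partial_j\Psi(z)\big]\partial_{ij}\Psi(z).$$

Each square bracket is $O_\prec(\sigma)$. Moreover,

$$\partial_{ij}\Psi(z)=\mathbb 1_{\{i=j\}}\big(\theta(z)H''(z_i)-V''(z_i)\big)-H'(z_i)H'(z_j)/N,$$

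so $\sum_j|\partial_{ij}\Psi(z)|\prec1+\sqrt{\kappa/N}$ for $i\le k$. Hence $\partial_{z_i}G\prec\epsilon_N$ and $G-G^0\prec\sigma\epsilon_N$. Since also $|A-A^0|\le1$, we get $\|A-A^0\|_{L^2}=o(\sigma)$. The first limit follows from (18) and

$$\mathbb E[J^i|x]=\sigma\mathbb E[W_i(A-A^0)|x]+\tfrac h2\partial_i\Psi(x)\,a_N(x).$$

For the RWM, (18) gives $G-G^0=-\sigma\sum_{l\le k}V'(x_l)W_l+O_\prec(\sigma\epsilon_N)$. The limit law of $G$ has no atom at zero, so

$$\sigma^{-1}(A-A^0)+e^{G^0}\mathbb 1_{\{G^0<0\}}\sum_{l\le k}V'(x_l)W_l\to0$$

in probability. Both terms are bounded in $L^4$, since the law of each $x_l$ is at most $2\mu$. The convergence therefore holds in $L^2$. Multiply by $W_i$, take the expectation given $x$, and then replace $G^0$ by $G$. This gives the first limit for the RWM.

For either algorithm, $A-A^0\to0$ in $L^2$. Thus $h^{-1}\mathbb E[J^iJ^l|x]=\mathbb E[W_iW_lA^0|x]+o(1)$ in $L^1$, which gives the second limit. □

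PROOF OF THEOREMS 1 AND 3. The acceptance probability converges by Lemma 8 and (17).

Let $F'$ be the union of those copies of $F$ whose condensate has index greater than $k$. Then $\pi_N(F')\to1$. Only polynomially many steps are involved, so by stationarity the chain stays in $F_N$ outside a negligible event. By the bound $Y_i-x_i\prec\sigma$, a change of the condensate index is negligible too. With probability tending to one, the chain therefore stays in $F'$.

For $i\le k$, put $J_j^i=X^i_{j+1}-X_j^i$ and

$$M_N^i(t)=\sum_{j<[t/h]}\mathbb 1_{F'}(X_j)\big(J^i_j-\mathbb E[J_j^i|X_j]\big).$$

By Lemma 9 and stationarity, uniformly for bounded $t$,

$$X^i_{[t/h]}=X_0^i+M_N^i(t)-\frac12\int_0^tV'(X^i_{[u/h]})\,(\tilde a_N\mathbb 1_{F'})(X_{[u/h]})\,du+o_P(1).\tag{19}$$

By Lemmas 8 and 9, the predictable covariance matrix of $M_N(t)$ tends to $atI$. The third absolute moments of its increments sum to $O(\sigma)$. These are sufficient conditions for the martingale invariance principle ([11], Theorem 7.1.4), so $M_N\Rightarrow\sqrt aB$ with $B$ a standard $k$-dimensional Brownian motion. They persist under a bounded change of density depending on $X_0$. Hence $B$ is independent of the limit of $(X_0^1,\dots,X_0^k)$, whose law is $\mu^{\otimes k}$ by Proposition 5.

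The integrand in (19) has bounded second moments, so the integrals are tight in the space of continuous functions. Thus the processes (19) are tight, with continuous limit points. Since $\tilde a_N$ is bounded and its time integral tends to $at$, every limit point satisfies

$$\tilde Z^i_t=\tilde Z^i_0+\sqrt aB^i_t-\frac a2\int_0^tV'(\tilde Z_u^i)\,du.$$

The solution is unique because $V'$ is locally Lipschitz. It has the law of $(Z^1_{at},\dots,Z^k_{at})$. Since $hN^{\bar\gamma}\to\ell^2$, this proves (6). □

PROOF OF PROPOSITION 4. For $\vartheta\le0$ let $\mu_\vartheta\propto e^{\vartheta H}\mu$. The continuous function $\vartheta+\mu_\vartheta(H)$ increases from $-\infty$ to $\mu(H)$, which gives $\theta_*$. Note that $\mu_*\le C\mu$.

Define $\psi$, $\xi$ and $\nu$ as before, with $\theta_N=\theta_*$, and take $\epsilon_N=N^{-1/6}$. Then $\xi=N^{-1/2}\sum_i(H(x_i)-\mu_*(H))$. By (11), $d\pi_N/d\mu_*^{\otimes N}$ is proportional to $e^{-\xi^2/2}$. By the central limit theorem this density is bounded uniformly in $N$, as observed in [6]. The first $k$ weights contribute $o_P(1)$ to $\xi$, so their law tends to $\mu_*^{\otimes k}$.

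By (10) and Hoeffding's inequality, there is a symmetric set $F\subset[-r,r]^N$, with negligible complement, on which $\xi\prec1$ and $\sum_{i\le N}(H''+\psi'H')(x_i)\prec\sqrt N$. Here we use that $H''+\psi'H'$ is centered under $\mu_*$.

All $N$ components now belong to the bulk. The bulk estimates in Proposition 7 use only these bounds, (10) and the boundedness of $\theta_N$. They give (13) with $s=0$ and $Q=0$. Convergence in probability passes from the product measure to $\pi_N$ because the density is bounded. The case $s=0$ of Lemma 8 does not use the law of $\xi$. Lemma 9 and the argument following (19) then apply, with the condensate terms deleted and $\psi'$ in place of $-V'$. □

**4. Proof of Theorem 2.** In this section $h=\sigma^2$ is arbitrary. At stationarity, the accepted moves have the sub-probability law

$$\Lambda(dx,dz)=\min\{\pi_N(x)q_N(x,z),\ \pi_N(z)q_N(z,x)\}\,dx\,dz.$$

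A Taylor expansion of $G$ is of no use for large steps. We use instead the fact that an accepted move must be plausible in both directions.

LEMMA 10. *Fix $h_0$. For all large $N$ and $16/\kappa\le h\le h_0$,*

$$N\Lambda(F\times F)\le C(h\kappa)^{-3/2}.$$

PROOF. Factor the proposal density as

$$q_N(x,z)=q^\circ(x,z^\circ)\,\frac{e^{-\omega(x,z)^2/2}}{\sqrt{2\pi h}},\qquad \omega(x,z)=\frac{z_N-x_N-\frac h2\partial_N\Psi(x)}{\sigma}.$$

For $x^\circ\in F^\circ$, let $K(x^\circ,z^\circ)$ be the supremum of $N\pi_N(x)q^\circ(x,z^\circ)$ over those $x_N$ for which $x\in F$. Set $K=0$ otherwise. Bounding the minimum by the geometric mean gives

$$N\Lambda(F\times F)\le\int_{F\times F}\sqrt{K(x^\circ,z^\circ)K(z^\circ,x^\circ)}\;\frac{e^{-(\omega(x,z)^2+\omega(z,x)^2)/4}}{\sqrt{2\pi h}}\,dx\,dz.\tag{20}$$

Fix $x^\circ$ and $z^\circ$. Then $(x_N,z_N)$ ranges over a rectangle. By Lemma 6, uniformly on $F$,

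$$\partial_N^2\Psi(x)=\psi''(x_N)-\frac{\xi H''(x_N)}{\sqrt N}-\frac{H'(x_N)^2}{N}=-\kappa(1+o(1)).$$

The Jacobian matrix of $(x_N,z_N)\mapsto(\omega(x,z),\omega(z,x))$ thus has off-diagonal entries $1/\sigma$ and diagonal entries at least $(h\kappa/4-1)/\sigma$. Its eigenvalues are at least $h\kappa/(8\sigma)$, so the map is injective on the rectangle. Changing variables, the integral of the last factor in (20) over $(x_N,z_N)$ is at most $C\sigma(h\kappa)^{-2}$. By the Cauchy–Schwarz inequality,

$$N\Lambda(F\times F)\le C\sigma(h\kappa)^{-2}\iint K(x^\circ,z^\circ)\,dx^\circ dz^\circ.\tag{21}$$

By Proposition 5(ii) and Lemma 6, $N\pi_N(x)\le\sqrt\kappa\,\nu^{\otimes(N-1)}(x^\circ)e^{-\xi^2/2}$ on $F$. By (11),

$$q^\circ(x,z^\circ)=\frac{e^{-|\mathbf u+\xi\mathbf w|^2/2}}{(2\pi h)^{(N-1)/2}},\qquad \mathbf u_i=\frac{z_i-x_i-\frac h2\psi'(x_i)}{\sigma},\qquad \mathbf w_i=\frac{\sigma H'(x_i)}{2\sqrt N}.$$

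The vectors $\mathbf u,\mathbf w$ do not depend on $x_N$, and $|\mathbf w|\le C$ by Proposition 5(i). Also,

$$\min_\xi\big(\xi^2+|\mathbf u+\xi\mathbf w|^2\big)=\langle\mathbf u,(I+\mathbf w\mathbf w^t)^{-1}\mathbf u\rangle.$$

Integrating in $z^\circ$ gives $\int K\,dz^\circ\le\sqrt{\kappa(1+|\mathbf w|^2)}\,\nu^{\otimes(N-1)}(x^\circ)$. The double integral in (21) is therefore at most $C\sqrt\kappa$. □

PROOF OF THEOREM 2. For a stationary reversible chain, the spectral theorem and the inequality $1-u^j\le j(1-u)$ on $[-1,1]$ give

$$\mathbb E(g(X_j)-g(X_0))^2\le j\,\mathbb E(g(X_1)-g(X_0))^2.$$

By exchangeability, the right-hand side is at most $Cj\mathcal J$, where

$$\mathcal J=\int\frac1N\sum_i\big((z_i-x_i)^2\wedge1\big)\,\Lambda(dx,dz).$$

Both marginals of $\Lambda$ are dominated by $\pi_N$. So the part of this integral outside $F_N\times F_N$ is negligible, uniformly in $h$.

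By Proposition 5(i), there is $R$ such that every point of $F_N$ has at least $N/2$ components in $[-R,R]$. Put $h_0=(16R)^2$. If $h>h_0$, each component of the proposal falls in $[-R,R]$ with conditional probability at most $1/16$. By conditional independence, $\mathbb P(Y\in F_N|x)\le2^N16^{-N/2}$. Hence $\mathcal J$ is negligible, uniformly in $h>h_0$.

Now let $h\le h_0$ and $x\in F$. For $i<N$,

$$|Y_i|\le r+C\big(1+|W_i|+|V'(x_i)|\big).$$

In case (a) of (H1) this gives $H(Y_i)\prec1$. In case (b) it gives $Y_i\le\frac12\log N$ outside a negligible event. In neither case can $Y_i$ be a condensate. So moves between different copies of $F$ are negligible.

Consider a move from $F$ to $F$. Outside a negligible event, $|W|^2\le2N$, and Proposition 5(i) then gives $\sum_{i<N}\Delta_i^2\le CNh$. By Lemma 6,

$$\Delta_N\prec\min(\sigma+h\sqrt\kappa,\ \kappa^{-1/2})\le2\sigma.$$

All these bounds are uniform in $h\le h_0$. Lemma 10 now yields

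$$\mathcal J\le Ch\,N\Lambda(F\times F)+\varrho_N\le Ch\min\{1,(h\kappa)^{-3/2}\}+\varrho_N,$$

with $\varrho_N$ negligible and independent of $h$. Since $\kappa\sim\lambda N^\gamma$, this proves (7). □

## APPENDIX A.

This appendix establishes the description of the posterior used above.

PROOF OF PROPOSITION 5. Fix $u_0>0$ such that the density formula and the inequalities in (H2) hold on $[u_0,\infty)$. The density $e^{-L}$ is decreasing there and has all moments. Hence $L(t)/\log t\to\infty$.

*Step 1: pairs of weights.* Let $T=H(x_1)+H(x_2)$ and

$$E=\{|x_1|>r,\ H(x_1)\le H(x_2),\ T\ge2u_0+1\}.$$

We claim that $\pi_N(E)$ is negligible. The likelihood depends on $(x_1,x_2)$ only through $T$. So it suffices to bound the prior probability of $E$ given $T$, uniformly in $T$.

Restricting $H(x_1)$ to $[u_0,u_0+1]$ shows that the prior law of $T$ dominates $ce^{-L(t)}dt$ on $[2u_0+1,\infty)$. For such $t$ and for $u\le t/2$, monotonicity and concavity give

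$$L(t)-L(t-u)\le(u\vee u_0)L'(u\vee u_0)\le\alpha L(u\vee u_0).$$

The density of $T$ on the event $E$ is therefore at most

$$e^{-L(t)}\int_{|x|>r}e^{\alpha L(H(x)\vee u_0)}\mu(dx).$$

The integrand belongs to $L^q(\mu)$ for $1<q<1/\alpha$, because $L(t)/\log t\to\infty$. By Hölder's inequality and (10), the integral is negligible. This proves the claim. In particular, outside a negligible event at most one weight exceeds $r$.

*Step 2: one weight is large.* We have $C_N\ge\exp(-CN^\alpha)$. To see this, restrict the integral defining $C_N$ to $|\sum_{i<N}H(x_i)-N\mu(H)|\le C\sqrt N$ and $H(x_N)\in[N\delta,N\delta+1]$.

For $i\ne j$, consider

$$E_{ij}=\{x_l\le r\text{ for all }l\ne i,j,\quad H(x_i)+H(x_j)\le N\delta/2\}.$$

On this set, either $\theta(x)\ge\delta/4$, so that the likelihood is at most $e^{-cN}$, or

$$\sum_{l\ne i,j}H(x_l)\mathbb 1_{\{x_l\le r\}}\ge N(\mu(H)+\delta/4).$$

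Under the prior, these summands have bounded second moments and means tending to $\mu(H)$. They are bounded above by $N^{o(1)}$. The one-sided Bernstein inequality bounds the prior probability of the last display by $\exp(-N^{1-o(1)})$. Dividing by $C_N$ shows that $\pi_N(E_{ij})$ is negligible.

Discard all these events, and let $x_i$ be the largest weight. For $j\ne i$ we have $x_j\le r$, and so $H(x_i)+H(x_j)>N\delta/2$. Since $H(x_j)\le N^{o(1)}$, this gives $H(x_i)>N\delta/3>H(x_j)$. Step 1 then gives $|x_j|\le r$. Thus the disjoint sets

$$\Omega_i=\{H(x_i)>N\delta/3,\ |x_j|\le r\text{ for all }j\ne i\}$$

cover $\mathbb R^N$ up to a negligible event.

*Step 3: the law on $\Omega_N$.* Let $\nu_\vartheta\propto e^{\vartheta H-V}\mathbb 1_{[-r,r]}$ and

$$t(\vartheta)=N(y-\vartheta)-(N-1)\nu_\vartheta(H).$$

Uniformly for $0\le\vartheta\le\sqrt{\epsilon_N}$, we have $t(\vartheta)\sim N\delta$ and $0<L'(t(\vartheta))\le C\epsilon_N$. By continuity there is a solution of $\theta_N=L'(t(\theta_N))$. Set $t_N=t(\theta_N)$.

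With $\eta=N^{-1/2}\sum_{i<N}(H(x_i)-\nu(H))$, we have

$$H(x_N)=t_N+\sqrt N(\xi-\eta).\tag{22}$$

Use $(x^\circ,\xi)$ as coordinates on $\Omega_N$. The posterior density is proportional to

$$\mu^{\otimes(N-1)}(x^\circ)\exp\big(-N\theta^2/2-L(H(x_N))\big).$$

Expand $L$ at $t_N$, using $|L''|\le CN^{\alpha-2}$ on $[N\delta/3,\infty)$. The terms linear in $\xi$ cancel, and the exponent becomes

$$\text{const}-\frac{\xi^2}2+\theta_N\sum_{i<N}H(x_i)+R,\qquad 0\le R\le C\epsilon_N(\xi-\eta)^2.$$

So $\pi_N(\cdot\,|\Omega_N)$ has a density proportional to $e^R\mathbb 1_{\Omega_N}$ with respect to $\mathbb Q=\nu^{\otimes(N-1)}\otimes\varphi$. Under $\mathbb Q$, the variable $\xi-\eta$ is sub-Gaussian with variance proxy $N^{o(1)}$. Hence

$$e^R\mathbb 1_{\Omega_N}\to1\quad\text{in }L^2(\mathbb Q).\tag{23}$$

The mean $\nu(H''+\psi'H')=[H'\nu]_{-r}^r$ is negligible, since $e^{-V(\pm r)}\le\int_{|x|>r}|V'|\,d\mu$. Define $F^\circ$ as the subset of $[-r,r]^{N-1}$ on which

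$$|\eta|\le b_N,\qquad \Big|\sum_{i<N}(H''+\psi'H')(x_i)\Big|\le b_N\sqrt N,$$

and the last inequality of (i) holds. For suitable $b_N\prec1$ and $C$, Hoeffding's inequality makes the complement of $F$ negligible under $\mathbb Q$.

By (22), $F\subset\Omega_N$ and (i) holds. Assertion (ii) follows from (23), since $R\to0$ uniformly on $F$. Assertion (iii) follows from Step 2, (23) and the Cauchy–Schwarz inequality. □

PROOF OF LEMMA 6. Let $D(t)=H'(H^{-1}(t))$ on $[N\delta/2,2N\delta]$. By (H3), $(\log D)'=(H''/H'^2)\circ H^{-1}=O(1/N)$. Hence $\kappa\sim\lambda N^\gamma$ and

$$D(t)=\sqrt{N\kappa}\,\exp\big(O(|t-t_N|/N)\big).$$

In particular, $H(u)-t_N\prec\sqrt N$ is equivalent to $u-\bar x\prec\kappa^{-1/2}$. This proves the assertions about $x_N$, $H'$ and $H''$.

For such $u$, we have $L''(H(u))=O(\epsilon_N/N)$ and $\theta_N-L'(H(u))\prec\epsilon_N/\sqrt N$. The remaining bounds follow from (H3) and

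$$\begin{aligned}
\psi'&=H'\,(\theta_N-L'(H))+H''/H',\\
\psi''&=H''\,(\theta_N-L'(H))-L''(H)H'^2+H'''/H'-(H''/H')^2.\qquad\square
\end{aligned}$$

## APPENDIX B.

We first verify the examples. In (E1),

$$L(t)=\tfrac12t^{2/p}+(1-1/p)\log t+\text{const},$$

with $t^{1/p}$ in place of $\frac12t^{2/p}$ for the second prior. In (E2), $L(t)=\frac12(\log t)^2+\log t+\text{const}$. These functions satisfy (H2). In both examples $HH''/H'^2$ and $H^2H'''/H'^3$ are constant for large $x$. This gives (H3), with the stated $\gamma$ and $\lambda$.

For (E3) we reparametrize the cubic model. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$, $\chi(u)=u$ on $[1/4,2]$, and $\chi=3$ on $[3,\infty)$. Put $d=\frac32(\gamma-1)$, $R_n=100^n$ and

$$f(x)=x+\sum_{n\ge1}R_n\,\chi\big(R_n^d(x-R_n/8)\big).$$

Then $f'\ge1$, $f(x)=x$ for $x\le0$, and $x\le f(x)\le26x$ for $x\ge0$. The $n$th summand varies only on $[R_n/8,R_n/8+3]$, so every derivative of $f$ grows at most polynomially. Set

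$$H=f^3,\qquad V=\tfrac12f^2-\log f'+\tfrac12\log2\pi.$$

Under $\mu$ the variable $f$ is standard Gaussian. Hence (H1)(a) holds, $\mu(H)=0$, and $L$ is the same as in (E1) with $p=3$.

As $R_n^d(x-R_n/8)$ runs over $[1/4,2]$, the function $f$ is affine with slope $1+R_n^{1+d}$, and its values cover $[R_n/2,2R_n]$. For $y=1$ and $N=R_n^3$, it is therefore affine on $\{N/2\le H\le2N\}$. The derivative bounds in (H3) follow, and

$$H'(x_*)^2/N=9R_n(1+R_n^{1+d})^2\sim9N^\gamma.$$

It remains to maximize the speed.

LEMMA 11. *The function $v$ of Theorem 1 has a unique maximizer. The corresponding acceptance rate is approximately $0.574$ if $\gamma<1/3$, and is given by* (8) *if $\gamma>1/3$. If $\gamma=1/3$, it is a continuous function of $\lambda^3/\tau^2$ and takes every value strictly between these two.*

PROOF. After a change of variable $u=3\log\ell+\text{const}$, formula (5) reads

$$a=\mathbb P(|\zeta'|>e^uT_w),\qquad T_w^2=1-w+w\zeta^2,\qquad v\propto e^{2u/3}a.$$

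Here $w=0$ for $\gamma<1/3$, $w=1$ for $\gamma>1/3$, and $w=\lambda^3/(\lambda^3+16\tau^2)$ for $\gamma=1/3$.

The variable $\log|\zeta|$ has a log-concave density, and hence a log-concave distribution function. For $w>0$, the distribution function of $\log T_w$ is the composition of the latter with the concave map $z\mapsto\frac12\log((e^{2z}-1+w)/w)$, extended by zero. So it is log-concave, as it also is for $w=0$. Since convolution preserves log-concavity [16], $a$ and $v$ are log-concave in $u$.

They are also analytic, because $\Phi(-e^uT_w)$ is uniformly bounded on $|\operatorname{Im}u|<\pi/4$. As $T_w\ge1\wedge|\zeta|$, we have $a\le1\wedge Ce^{-u}$. Thus $e^{2u/3}a\to0$ as $|u|\to\infty$, uniformly in $w$. It follows that the maximizer is unique and depends continuously on $w\in[0,1]$.

The case $w=0$ is that of [17]. For $w=1$ the ratio $\zeta'/\zeta$ is Cauchy, so

$$a=\frac2\pi\arctan\frac{8}{(\lambda\ell^2)^{3/2}},\qquad v=\frac{4a}{\lambda}\cot^{2/3}\frac{\pi a}{2}.$$

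Setting the derivative of $\log v$ with respect to $a$ equal to zero gives (8). The last assertion follows from the intermediate value theorem. □

For the Gaussian prior and $H(x)=x^3$, we have $\tau=1/4$ and $\lambda=9y^{4/3}$. So every $w\in(0,1)$ arises from some $y>0$.

## REFERENCES

[1] ARMENDÁRIZ, I. and LOULAKIS, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. *Stochastic Process. Appl.* **121** 1138–1147.

[2] BÉDARD, M. (2008). Optimal acceptance rates for Metropolis algorithms: Moving beyond 0.234. *Stochastic Process. Appl.* **118** 2198–2222.

[3] BESKOS, A., ROBERTS, G. and STUART, A. (2009). Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* **19** 863–898.

[4] BESKOS, A., ROBERTS, G., THIERY, A. and PILLAI, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* **28** 2966–3001.

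[5] BESKOS, A., PILLAI, N., ROBERTS, G., SANZ-SERNA, J. M. and STUART, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* **19** 1501–1534.

[6] BREYER, L. A., PICCIONI, M. and SCARLATTI, S. (2004). Optimal scaling of MaLa for nonlinear regression. *Ann. Appl. Probab.* **14** 1479–1505.

[7] CALVO, M. P., SANZ-ALONSO, D. and SANZ-SERNA, J. M. (2021). HMC: Reducing the number of rejections by not using leapfrog and some results on the acceptance rate. arXiv:1912.03253.

[8] CHEWI, S., LU, C., AHN, K., CHENG, X., LE GOUIC, T. and RIGOLLET, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810.

[9] DOBSON, P., SANZ-SERNA, J. M. and ZYGALAKIS, K. C. (2026). Optimal scaling of MCMC algorithms: The Hamiltonian approach. arXiv:2607.00586.

[10] ERDŐS, L., KNOWLES, A. and YAU, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14** 1837–1926.

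[11] ETHIER, S. N. and KURTZ, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

[12] LEE, Y. T., SHEN, R. and TIAN, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

[13] NAGAEV, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14** 51–64.

[14] PILLAI, N. S., STUART, A. M. and THIÉRY, A. H. (2012). Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.* **22** 2320–2356.

[15] PLECHÁČ, P. and SIMPSON, G. (2019). Sampling from rough energy landscapes. arXiv:1903.09998.

[16] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[17] ROBERTS, G. O. and ROSENTHAL, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. Ser. B* **60** 255–268.

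[18] VOGRINC, J. and KENDALL, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31** 972–1019.

[19] *Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks* (2026). arXiv:2612.35680.
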